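# Tight Bounds on the Preemption Depth of 3-Phase Tasks under Preemption Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a 3-phase task is preempted under the keep-in-core method, its code and data remain in local memory. This memory must therefore hold a whole chain of nested preemptions. Preemption thresholds shorten such chains, but it was not known how long the chains may have to be.

In this paper, we bound this *preemption depth* for implicit-deadline sporadic tasks in terms of the ratio $R$ of the largest to the smallest period. On one core, every 3-phase task set that some online scheduler can schedule is schedulable by EDF with thresholds at depth at most $\lceil\log_2R\rceil+2$. For every $R>1$, no smaller bound holds for threshold scheduling. In contrast, fixed priorities can require all $n$ tasks in one chain, even with $R<3$ and the best priority assignment. We also derive utilization bounds for a given depth $d$. For EDF on one core with negligible memory phases, the bound is $1-(1-R^{-1/d})^d$, which is tight when $R^{1/d}$ is an integer. For $m$ cores with core-priority memory scheduling, we give a fixed-priority bound that accounts for bus contention. With negligible memory phases, it is within a factor of 5 of the bound of any online scheduler that does not migrate started jobs.

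**Keywords:** 3-phase model, preemption thresholds, local memory, utilization bounds

## 1 Introduction

Phased execution makes multi-core platforms predictable by separating computation from accesses to shared memory. A 3-phase task reads its code and data into local memory, computes on the local copy, and writes the results back. Under the *keep-in-core* method, a preempted task keeps its local memory until it completes [17]. Every additional level of nested preemption therefore costs the footprint of a whole task.

Thilakasiri and Becker [18] use preemption thresholds to control this cost. They compute the heaviest preemption chain of a given threshold configuration, and their experiments show large savings over fully preemptive scheduling. This raises a question that matters when a platform is chosen: *how many tasks must the local memory be able to hold at once?* In particular, can this number be bounded independently of the number of tasks?

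The question is easy for harmonic periods, which take at most $\log_2R+1$ distinct values. General periods can be arbitrarily many and arbitrarily close together. We show that the answer then depends on the scheduling policy.

This paper makes the following contributions, all for implicit-deadline sporadic tasks:

- **The exact worst-case depth under EDF.** On one core, depth $\lceil\log_2R\rceil+2$ suffices for every task set that is schedulable online (Corollary 4). The bound extends to cores that suffer bus contention, provided that they have spare capacity for it (Theorem 3). It is exact for threshold scheduling when $R>1$, and even offline schedules can need depth $\lfloor\log_3R\rfloor+1$ (Theorem 6).
- **A separation from fixed priorities.** There are schedulable task sets with $R<3$ on which thresholds save no memory under any priority assignment. With rate-monotonic priorities and negligible memory phases, the depth is bounded in terms of $R$ and the utilization $U$ when $U<\ln2$. It is unbounded when $U>\ln2$ and $R>2$ (Theorems 7 and 8).
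- **Utilization bounds for a given local memory.** We give closed-form thresholds and tests for one core (Theorem 8) and a mapping for $m$ cores (Theorem 9). With negligible memory phases, the best possible bound on $m$ cores is asymptotically $md\,R^{-1/(md)}$ for fixed $d$ and large $R^{1/m}$.

## 2 Related Work

Preemption thresholds for fixed priorities were analyzed by Wang and Saksena [19] and used to reduce stack space in [6, 15]. Gai et al. [8] combined thresholds with EDF and the Stack Resource Policy [1], and observed experimentally that few non-preemptive groups are needed. For given priorities, maximal thresholds minimize the stack among all threshold assignments [4, 9]. Zeng et al. [20] address the wider synthesis problem. These works optimize the memory of a given task set, but do not bound the resulting optimum. Our EDF thresholds in Theorem 3 are essentially the maximal thresholds of [8], written with the slack function of limited-preemption EDF [2]. The new part is the bound on their depth.

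Utilization bounds go back to Liu and Layland [13], and were refined by the hyperbolic bound [3] and by period-dependent bounds [5]. These place no limit on nesting. The closest bound we know that does limit it is due to Lehoczky and Sha [11]. With $d$ priority levels on a logarithmic grid, and hence depth at most $d$, they guarantee utilization $R^{-1/d}$ when this value is at most $1/2$. Theorem 8 improves this by a factor that tends to $d$ as $R$ grows. The case $d=1$ is non-preemptive scheduling, whose feasibility and sub-optimality are studied in [7, 10].

Schwäricke et al. [16] proposed core-priority memory scheduling together with a mapping in period order. Both are used in [18], and we use both ideas here.

## 3 System Model

We consider $m$ identical cores, each with a private local memory, connected to main memory by one bus.

### 3.1 Application Model

A sporadic task $\tau_i$ has a minimum inter-arrival time $T_i$, called its period, which is also its relative deadline. Its read, execute and write phases take at most $C_i^r$, $C_i^e$ and $C_i^w$ time units. We write $\mu_i=C_i^r+C_i^w$, $C_i=\mu_i+C_i^e>0$ and $u_i=C_i/T_i$.

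For a set of tasks, $U=\sum_iu_i$ is the utilization, $R=\max_iT_i/\min_iT_i$ is the period ratio, and
$$\mathit{dbf}(t)=\sum_i\lfloor t/T_i\rfloor C_i$$
is the demand bound function. Time is continuous, and $\{x\}$ denotes the fractional part of $x$. Periods are *harmonic* if each divides every larger one. Memory phases are *negligible* if all $\mu_i=0$.

### 3.2 Execution Model

Tasks are partitioned among the cores. We use the core-priority memory scheduler of [16, 18]. Cores have distinct bus priorities. A memory phase cannot be interrupted by a job of its own core. It is suspended, and its core stalls, while a higher-priority core uses the bus.

Each task has a nominal priority $P_i$ and a threshold $\theta_i\ge P_i$. For tasks on the same core, we write $\tau_i\prec\tau_j$ if $P_i>\theta_j$, and say that $\tau_i$ *may preempt* $\tau_j$. A job is *resident* from its start until its completion. The resident jobs of a core form a stack.

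Whenever a core is not inside a memory phase, including at phase boundaries, it examines its most urgent pending job. Under fixed priorities (FP), this is a job of highest nominal priority. Under EDF, it is a job of earliest deadline. This job starts if it has not started yet, and either the stack is empty or its task may preempt the task on top. Otherwise, the top job runs.

A *configuration* consists of the policy, the priorities and the thresholds. It is *schedulable* if it meets all deadlines for all legal releases. Its *depth* on a core is the largest number of tasks in a chain $\tau_{i_0}\prec\tau_{i_1}\prec\cdots$. These are the preemption chains of [18]. At depth $d$, local memory for the $d$ largest footprints on the core suffices. With equal footprints, the memory requirement of [18] is exactly $d$ footprints.

Some lower bounds concern arbitrary schedulers. These must also keep started jobs resident and respect the non-preemptive memory phases. An *online* scheduler is deterministic and does not know future releases, but may insert idle time.

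## 4 Background on the Schedulability Analysis

This section adapts the standard blocking analyses [1, 19] to our model. Consider one core with tasks $\tau_1,\dots,\tau_n$, where $T_1\le\dots\le T_n$. Give them rate-monotonic priorities $P_1>\dots>P_n$. Define
$$\nu=\sum_{\tau_x\text{ on a higher-priority core}}\mu_x\Big(\frac1{T_x}+\frac2{T_1}\Big).$$

Let $B_i$ be the largest of the following values, or zero if there are none:

- the length of a memory phase of a task $\tau_j$ with $j>i$;
- the value $C_j$ for a task with $j>i$ and $\tau_i\not\prec\tau_j$.

Let $i(t)$ be the largest index $i$ with $T_i\le t$.

**Lemma 1.** *Suppose that all higher-priority cores meet their deadlines. The core is schedulable*

*(a) under FP, if for every $i$ there is a $t\in(0,T_i]$ with $B_i+\nu T_i+C_i+\sum_{h<i}\lceil t/T_h\rceil C_h\le t$;*

*(b) under EDF, if $B_{i(t)}+\nu t+\mathit{dbf}(t)\le t$ for all $t\ge T_1$.*

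*Proof.* At most $t/T_x+2$ jobs of a task $\tau_x$ on a higher-priority core overlap an interval of length $t$. Hence the core stalls for at most $\nu t$ in any interval of length $t\ge T_1$.

Suppose that a job misses its deadline at time $t_2$. Under FP, let $\tau_i$ be its task, and call the jobs of $\tau_1,\dots,\tau_i$ *relevant*. Under EDF, call the jobs with deadlines at most $t_2$ relevant. Let $t_1<t_2$ be the last time at which no relevant job released before $t_1$ is pending. Under EDF, put $i=i(t_2-t_1)$. In both cases, a relevant job is pending throughout $[t_1,t_2]$. The relevant jobs released in this interval have task index at most $i$. The jobs started before $t_1$ and resident at $t_1$ have task index larger than $i$.

Only relevant jobs start in the interval. Consider a job below the top of the stack at $t_1$. It is not inside a memory phase, and it was preempted by a task of index larger than $i$. Thus all of $\tau_1,\dots,\tau_i$ may preempt it, and it does not run in the interval. Let the top job belong to $\tau_j$. If $\tau_i\prec\tau_j$, it only finishes its current memory phase. Otherwise, it runs for at most $C_j$. Jobs that are not relevant therefore run for at most $B_i$.

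At all other times, the core stalls or runs relevant jobs. Under EDF, this gives $t<B_i+\nu t+\mathit{dbf}(t)$ for $t=t_2-t_1$, contradicting (b). Under FP, we have $t_2-t_1\ge T_i$. For every $t\in(0,T_i]$, relevant work released before $t_1+t$ is still pending at $t_1+t$, contradicting (a). ∎

Lower-priority cores never delay higher-priority ones, so the lemma can be applied to the cores in order of bus priority.

We also use the hyperbolic bound [3], combined with the exact time-demand test [12], in the following form. If $c>0$ and $(1+c/T_i)\prod_{h<i}(1+u_h)\le2$, then
$$c+\sum_{h<i}\lceil t/T_h\rceil C_h\le t\quad\text{for some }t\in(0,T_i].\tag{1}$$

## 5 Preemption Depth Analysis

### 5.1 Bounding the Depth under EDF

At full utilization, the slack $t-\mathit{dbf}(t)$ equals $\sum_x\{t/T_x\}C_x$. A task must be preemptable when it does not fit into this slack. The next lemma shows that, along a chain of such tasks, the periods must double on average.

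**Lemma 2.** *Let $d\ge2$ and $0<L_1<T_1\le L_2<T_2\le\dots\le L_d<T_d$. If positive numbers $C_1,\dots,C_d$ satisfy*
$$C_a>\sum_{x=1}^d\{L_a/T_x\}\,C_x\qquad(a=1,\dots,d),\tag{2}$$
*then $T_d>2^{d-2}L_1$.*

*Proof.* Let $A$ be the nonnegative matrix with entries $A_{ax}=\{L_a/T_x\}$. Its diagonal entries are $z_x=L_x/T_x\in(0,1)$. We proceed in three steps.

**1) Comparing principal minors.** By (2), every principal submatrix $A_J$ has spectral radius less than 1. Hence $D(J)=\det(I-A_J)$ is positive, where $D(\emptyset)=1$. For $x\in J$, Cramer's rule and the Neumann series give
$$\frac{D(J\setminus\{x\})}{D(J)}=\sum_{k\ge0}(A_J^k)_{xx}.\tag{3}$$
The right-hand side is at least $1/(1-z_x)$, and it does not decrease when $J$ grows. (These are the classical Hadamard–Fischer inequalities for M-matrices.) Put $\Delta_b=D(\{b,\dots,d-1\})$, so that $\Delta_d=1$. Then
$$\Delta_b\le(1-z_b)\,\Delta_{b+1}\qquad(b<d).\tag{4}$$

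**2) Expressing the minors through an integer matrix.** Since $\lfloor L_a/T_x\rfloor=0$ for $x\ge a$, we have
$$I-A=N-Lr^{\mathsf T}.$$
Here $L=(L_a)$ and $r=(1/T_x)$ are column vectors, and $N$ is unit lower triangular with $N_{ax}=\lfloor L_a/T_x\rfloor$ for $x<a$. Thus $K=N^{-1}$ is a lower triangular *integer* matrix. For an interval $J$ of indices, $N_J^{-1}=K_J$. The matrix determinant lemma gives
$$D(\{b,\dots,a\})=1-\sum_{x=b}^a\frac1{T_x}\sum_{y=b}^xK_{xy}L_y.$$
Define $\rho_b=\sum_{y=b}^dK_{dy}L_y$ and $G_b=\rho_b/\Delta_b$. Comparing $a=d$ with $a=d-1$ yields
$$\frac{D(\{b,\dots,d\})}{\Delta_b}=1-\frac{G_b}{T_d}.$$
By (3) with $x=d$, the left-hand side is positive and nondecreasing in $b$. Therefore
$$T_d>G_1\ge G_2\ge\dots\ge G_d=L_d.\tag{5}$$
In particular, every $\rho_b$ is positive.

**3) Using integrality.** Let $b$ be the smallest index with $K_{db}\ne0$. Since $K_{d,d-1}=-\lfloor L_d/T_{d-1}\rfloor\ne0$, we have $b\le d-1$. The choice of $b$ gives $\rho_1=\rho_b$ and $|\rho_b-\rho_{b+1}|\ge L_b$. Both $\rho_b$ and $\rho_{b+1}$ are positive, so one of them exceeds $L_b$. By (4) and (5),
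$$G_b\ge\frac{\max(\rho_b,\rho_{b+1})}{\Delta_{b+1}}>\frac{L_1}{\Delta_{b+1}}.$$
Also, $G_1=G_b\Delta_b/\Delta_1$. Let $X=\{1,\dots,d-1\}\setminus\{b\}$. Applying (4) to $\Delta_{b+1}$ and to $\Delta_1/\Delta_b$ gives
$$T_d>G_1>\frac{L_1}{\prod_{x\in X}(1-z_x)}.$$
On the other hand, $L_{x+1}\ge T_x=L_x/z_x$, so
$$T_d>L_d\ge\frac{L_1}{\prod_{x\in X}z_x}.$$
Multiply the last two bounds. Since $z_x(1-z_x)\le1/4$ and $|X|=d-2$, we obtain $T_d^2>4^{d-2}L_1^2$. ∎

For the core of Section 4, define the slack $\mathit{sl}(t)=(1-\nu)t-\mathit{dbf}(t)$.

**Theorem 3.** *Consider a core with period ratio $R$, and suppose that all higher-priority cores meet their deadlines. Assume that*

*(i) the utilization of the core is at most $1-\nu$, and*

*(ii) each memory phase of each task $\tau_j$ has length at most $\mathit{sl}(t)$ for all $t\in[T_1,T_j)$.*

*Then the core has a schedulable EDF configuration of depth at most $\lceil\log_2R\rceil+2$.*

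*Proof.* Let $\tau_i\prec\tau_j$ exactly when $C_j>\mathit{sl}(t)$ for some $t\in[T_i,T_j)$. For fixed $j$, these indices $i$ form an initial segment of $1,\dots,j-1$. The relation is therefore given by a threshold $\theta_j$. By (i),
$$\mathit{sl}(t)\ge Ut-\mathit{dbf}(t)=\sum_x\{t/T_x\}C_x\ge0.\tag{6}$$
Together with (ii) and the choice of thresholds, this gives $B_{i(t)}\le\mathit{sl}(t)$ for all $t\ge T_1$. The core is schedulable by Lemma 1(b).

Now take a chain of $d+1\ge3$ tasks, and relabel it as $\tau_0\prec\dots\prec\tau_d$. For each $a\ge1$, there is an $L_a\in[T_{a-1},T_a)$ with $C_a>\mathit{sl}(L_a)$. Dropping from (6) all tasks other than $\tau_1,\dots,\tau_d$ gives (2). By Lemma 2,
$$R\ge T_d/L_1>2^{d-2}.$$
Hence $d+1\le\lceil\log_2R\rceil+2$. ∎

**Corollary 4.** *On a single-core platform, if some online scheduler with unlimited local memory meets all deadlines of a 3-phase task set, then so does an EDF configuration of depth at most $\lceil\log_2R\rceil+2$.*

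*Proof.* Here $\nu=0$, and (i) is necessary for feasibility. For (ii), we follow the argument of [10]. Fix $t\in[T_1,T_j)$. Release one job of $\tau_j$, and wait until the scheduler begins a memory phase of length $\varphi$. After a further time $\eta>0$, release all tasks of period at most $t$ periodically. None of their jobs can run until the phase ends, so $\varphi-\eta+\mathit{dbf}(t)\le t$. Let $\eta\to0$. ∎

### 5.2 Bounding the Depth from Below

One family of task sets gives the lower bounds here and in Section 6.1.

**Lemma 5.** *Consider tasks $\tau_0,\dots,\tau_d$ on one core, with negligible memory phases and $T_0<\dots<T_d$. Let $u_0>0$, and let $u_a=z(1-z)^{a-1}$ for $a\ge1$, where $0<z<1$.*

*(a) Suppose that $T_1,\dots,T_{d-1}$ are harmonic and $zT_a>T_{a-1}$ for all $a\ge1$. Then every schedulable configuration, FP or EDF, has depth $d+1$.*

*(b) Suppose that all periods are harmonic and $zT_a>2T_{a-1}$ for all $a\ge1$. Then every schedule of the synchronous periodic releases that meets all deadlines has $d+1$ resident jobs at some time.*

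*Proof.* Under synchronous periodic releases, the tasks $\tau_1,\dots,\tau_{a-1}$ leave exactly $(1-z)^{a-1}T_{a-1}$ free time in each period of $\tau_{a-1}$.

(a) Suppose that $\tau_{a-1}\not\prec\tau_a$. Let a job of $\tau_a$ start at time $-\eta$, and release $\tau_0,\dots,\tau_{a-1}$ periodically from time 0. The job of $\tau_a$ must complete before the first job of $\tau_{a-1}$ starts. It must therefore fit into the free time of $[0,T_{a-1}]$. But $C_a-\eta>(1-z)^{a-1}T_{a-1}$ for small $\eta$, so a deadline is missed. Hence $\tau_0\prec\dots\prec\tau_d$.

(b) Consider the interval in which a job of $\tau_a$ is resident. If it contains no whole period of $\tau_{a-1}$, it lies within two consecutive periods. Their free time is $2(1-z)^{a-1}T_{a-1}<C_a$, a contradiction. Thus the job is resident throughout the execution of some job of $\tau_{a-1}$. Apply this for $a=d,\dots,1$. ∎

**Theorem 6.** *For every $R>1$, there are single-core task sets with negligible memory phases, utilization 1 and period ratio at most $R$ such that, respectively,*

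*(a) every schedulable configuration has depth $\lceil\log_2R\rceil+2$;*

*(b) for some release sequence, every schedule that meets all deadlines has $\lfloor\log_3R\rfloor+1$ resident jobs at some time.*

*Proof.* (a) Let $k=\lceil\log_2R\rceil$ and $\lambda=(R/2^{k-1})^{1/2}\in(1,\sqrt2]$. Apply Lemma 5(a) with $d=k+1$, $z\in(1/\lambda,1)$, $u_0=(1-z)^d$, and
$$T_0=1/\lambda,\qquad T_a=2^{a-1}\ \ (1\le a\le k),\qquad T_{k+1}=\lambda2^{k-1}.$$

(b) Apply Lemma 5(b) with $d=\lfloor\log_3R\rfloor$, $T_a=3^a$, $z\in(2/3,1)$ and $u_0=(1-z)^d$. ∎

### 5.3 Depth under Fixed Priorities

Theorem 3 has no counterpart for the FP policy used in [18].

**Theorem 7.** *The following hold on one core with negligible memory phases.*

*(a) For every $n\ge3$, there is a set of $n$ tasks with $U<0.9$ and $R<3$ that is schedulable by fully preemptive rate-monotonic scheduling, and for which every schedulable FP configuration has depth $n$.*

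*(b) Let $U_0>\ln2$ and $R_0>2$. For every $\ell$, there is a task set with $U<U_0$ and $R<R_0$ that is schedulable by fully preemptive rate-monotonic scheduling, and for which every schedulable FP configuration with rate-monotonic priorities has depth at least $\ell$.*

*Proof.* We start from a *base set* that is schedulable by rate-monotonic scheduling. Let $W(s)$ be the work it releases in $[0,s]$ under synchronous periodic releases. We require a number $\Lambda$, larger than all base periods, such that $W(s)>s$ for $s<\Lambda$, and $W(s)=\Lambda$ on an interval $[\Lambda,\Lambda')$ with $\Lambda'>\Lambda$.

Add *small tasks* $\tau_1,\dots,\tau_\ell$ with $C_a=3^a\varepsilon$ and $T_a=\Lambda+2C_a$. Choose $\varepsilon$ so that $T_\ell<\min(\Lambda',2\Lambda)$. Under fully preemptive rate-monotonic scheduling, the time demand of $\tau_a$ at $T_a$ is
$$\Lambda+C_a+2\sum_{x<a}C_x\le T_a.$$
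The extended set is therefore schedulable.

Consider any schedulable FP configuration in which all base tasks have higher priority than all small tasks. We claim that $\tau_a\prec\tau_{a+1}$ for all $a<\ell$. Otherwise, let a job of $\tau_{a+1}$ start at time $-\eta$, where $\eta<C_a$. Release $\tau_a$ and the base tasks periodically from time 0. The start time $s$ of $\tau_a$ satisfies $s\ge W(s)+C_{a+1}-\eta$. This implies $s\ge\Lambda$, and then $s\ge\Lambda+3C_a-\eta>T_a$. This deadline miss proves the claim.

(a) Use two base tasks $\alpha$ and $\gamma$, with $(C,T)=(4,8)$ and $(5,13)$, respectively. Their response times are 4 and 13, and we may take $\Lambda=22$ and $\Lambda'=24$. Let $\ell=n-2$. For small $\varepsilon$, we have $U<0.9$ and $R<3$.

Every schedulable configuration has $\alpha\prec\gamma$. Otherwise, a job of $\gamma$ that starts just before a release of $\alpha$ causes a miss, since $5+4>8$.

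It also has $\gamma\prec\tau_a$ for every $a$. Otherwise, let $\tau_a$ start at $-\eta$ with $\eta<C_a$, and release $\alpha$ and $\gamma$ periodically from time 0. The first job of $\gamma$ starts only after $\tau_a$ completes. It cannot complete by time 8, so it also waits for the second job of $\alpha$. It completes no earlier than $C_a-\eta+4+4+5>13$, which is a miss.

The claim now applies, and $\alpha\prec\gamma\prec\tau_1\prec\dots\prec\tau_{n-2}$.

(b) Use the base set of Liu and Layland [13]. For $k\ge2$, it has periods $2^{i/k}$ and execution times $2^{(i+1)/k}-2^{i/k}$, for $i=0,\dots,k-1$. The execution times sum to the smallest period, so the set is schedulable. We have
$$W(s)=\begin{cases}1&0\le s<1,\\ 2^{(i+1)/k}&2^{i/k}\le s<2^{(i+1)/k},\ \ 0\le i<k,\\ 1+2^{1/k}&2\le s<2^{1+1/k}.\end{cases}$$
Thus we may take $\Lambda=1+2^{1/k}$ and $\Lambda'=2^{1+1/k}$. The base utilization $k(2^{1/k}-1)$ tends to $\ln2$, and $R<\Lambda'\to2$. Choose $k$ large and then $\varepsilon$ small. The claim gives a chain of $\ell$ tasks. ∎

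### 5.4 Discussion

On the task sets of Theorem 7(a), EDF needs room for at most four tasks, while FP needs room for all $n$. Both meet every deadline on the same processor.

Theorem 3 also bounds the memory of a whole chip. Suppose that each core receives a consecutive block of the tasks in period order and satisfies conditions (i) and (ii). The period ratios of the cores then multiply to at most $R$. The depths of all $m$ cores can therefore be made to sum to less than $\log_2R+3m$.

Implicit deadlines are needed. Consider tasks with a common long period, $C_1=1$, $C_a=\varepsilon$ for $a>1$, and relative deadlines $C_1+\dots+C_a$. No deadline has any slack, so the argument of Lemma 5(a) forces a chain of all the tasks.

## 6 Utilization Bounds for a Given Local Memory

We now fix the depth $d\ge1$ and ask how much load can be guaranteed. Define
$$\beta_d(R)=1-\big(1-R^{-1/d}\big)^d.$$

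### 6.1 Bounding the Utilization of One Core

Consider the core of Section 4, and let $\varphi$ be the length of its longest memory phase. Assume that there is an $\omega$ with $\nu+\varphi/T_1\le\omega<1$, and put $\kappa=(1-\omega)/(1+\omega)$. With negligible memory phases, we may take $\omega=0$ and $\kappa=1$.

**Theorem 8.** *Suppose that all higher-priority cores meet their deadlines, and let $\beta=\beta_d(R)$, where $R$ is the period ratio of the core. The core has a schedulable configuration of depth at most $d$ in each of these cases:*

*(a) under EDF, or under FP with harmonic periods, if $U\le(1-\omega)\beta$;*

*(b) under FP with arbitrary periods, if*
$$\prod_{i=1}^n(1+u_i)\le1+\kappa\beta+(1-\beta)u_1,\tag{7}$$
*and in particular if $U\le\ln(1+\kappa\beta)$.*

*The priorities are rate-monotonic. For $\omega=0$ and $R=q^d$ with an integer $q\ge2$, the bound in (a) cannot be increased.*

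*Proof.* In case (a), put $y_i=\sigma_i=1-\omega-\sum_{h\le i}u_h$. In case (b), put
$$\Pi_i=\prod_{h\le i}(1+u_h),\qquad y_i=1+\kappa-\Pi_i,\qquad\sigma_i=y_i/\Pi_i.$$
Note that (7) implies $u_1\le\kappa$. In both cases, the hypothesis gives
$$y_n\ge(1-\beta)y_1\ge0.\tag{8}$$
The $\sigma_i$ are decreasing and nonnegative. For $j\ge2$, we have $y_j=(1-z_j)y_{j-1}$, where $z_j=u_j/\sigma_{j-1}\in(0,1]$. Choose the thresholds so that, for $i<j$,
$$\tau_i\prec\tau_j\iff\sigma_{j-1}T_i<C_j.$$

*Schedulability.* If $i<j$ and $\tau_i\not\prec\tau_j$, then $C_j\le\sigma_{j-1}T_i\le\sigma_iT_i$. Hence
$$B_i+\nu t\le(\omega+\sigma_i)t\qquad(t\ge T_i).$$
In case (a), this gives Lemma 1(b) for EDF. For harmonic periods, it also gives Lemma 1(a) at $t=T_i$. In case (b), we use $1+\kappa=2/(1+\omega)$ to obtain
$$(1+\omega+\sigma_i+u_i)\,\Pi_{i-1}\le(1+\omega)(1+\sigma_i)\,\Pi_i=2.$$
Then (1), with $c=(\omega+\sigma_i+u_i)T_i$, gives Lemma 1(a).

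*Depth.* Suppose that $\tau_{i_0}\prec\dots\prec\tau_{i_d}$. The threshold rule says that $z_{i_a}>T_{i_{a-1}}/T_{i_a}$ for $a=1,\dots,d$. The product of these $d$ values exceeds $1/R$, so their arithmetic mean $\bar z$ exceeds $R^{-1/d}$. Since $y_1>0$, the AM–GM inequality gives
$$\frac{y_n}{y_1}\le\prod_{a=1}^d(1-z_{i_a})\le(1-\bar z)^d<1-\beta.$$
This contradicts (8).

*Tightness.* Apply Lemma 5(a) with $T_a=q^a$, and let $z\downarrow1/q$ and $u_0\downarrow0$. The periods are harmonic, the depth must be $d+1$, and the utilization $u_0+1-(1-z)^d$ tends to $\beta_d(q^d)$. ∎

### 6.2 Bounding the Utilization of $m$ Cores

In this subsection, $U$ and $R$ refer to the whole task set, and $\varphi$ is its longest memory phase. Let $V=\sum_i\mu_i/T_i$ be the bus utilization. Put
$$\omega=3V+\frac{\varphi}{\min_iT_i},\qquad\kappa=\frac{1-\omega}{1+\omega},$$
and
$$\Psi=\min\Big\{m,\ \min_{1\le k\le m}\big(m-k+kd\,R^{-1/(kd)}\big)\Big\}.$$

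We map the tasks by next-fit in order of nondecreasing period, filling the cores in order of bus priority. A task joins the current core if the enlarged set satisfies (7), evaluated with this $\kappa$ and with the period ratio of that set. Otherwise, it opens the next core.

**Theorem 9.** *Let $q=R^{1/(md)}$.*

*(a) Suppose that $\omega<1$ and $u_i\le\kappa$ for all $i$. If*
$$U\le\frac{\kappa\Psi}5\qquad\text{or}\qquad U\le\frac{\kappa\,md/q}{1+4d(1+\ln q)/q},$$
*then the mapping uses at most $m$ cores. It yields a schedulable FP configuration of depth at most $d$ on every core.*

*(b) For every $U_0>\Psi$, there is a task set with negligible memory phases, utilization below $U_0$ and period ratio at most $R$ with the following property. Every online scheduler that does not migrate started jobs either misses a deadline or has more than $d$ resident jobs on some core, for some release sequence.*

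*Proof.* (a) A single task satisfies (7), because $u_i\le\kappa$. Tasks on higher-priority cores have no larger periods than the local tasks, so $\nu\le3V$ on every core. Theorem 8(b) therefore applies to each core. It remains to count the cores.

Suppose that core $m+1$ is opened. For $c\le m$, define:

- $v_c$, the utilization of the first task of core $c$;
- $w_c$, the total utilization of the other tasks of core $c$ and the first task of core $c+1$;
- $R_c$, the period of the first task of core $c+1$ divided by that of the first task of core $c$.

Then $\sum_cv_c\le U$, $\sum_cw_c\le U$ and $\prod_cR_c\le R$.

Put $s_c=(\kappa-v_c)/(1+v_c)$. This number lies in $[0,1]$ and is at least $\kappa-2v_c$. The failure of (7) on core $c$, and the concavity of the logarithm, give
$$w_c>\ln\big(1+s_c\beta_d(R_c)\big)\ge s_c\ln\big(1+\beta_d(R_c)\big).$$

Fix $\xi>0$, and let $x_c=\min(\xi,dR_c^{-1/d})$. Then $\beta_d(R_c)\ge1-e^{-x_c}\ge x_c/(1+x_c)$. Since $\ln(1+y)\ge y/(1+y)$, it follows that $\ln(1+\beta_d(R_c))\ge x_c/(1+2\xi)$. Thus $(1+2\xi)w_c>\kappa x_c-2\xi v_c$. Summing over the cores gives
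$$(1+4\xi)\,U>\kappa\sum_{c=1}^mx_c.\tag{9}$$

First take $\xi=1$, and let $k$ be the number of cores with $x_c<1$. If $k=0$, the sum in (9) is $m$. Otherwise, the AM–GM inequality shows that it is at least $m-k+kdR^{-1/(kd)}$. Hence $U>\kappa\Psi/5$.

Next take $\xi=d(1+\ln q)/q$. The convex function $p\mapsto de^{-p/d}$ lies above its tangent at $p=d\ln q$, which is $\xi-p/q$. Since $R_c\ge1$, this gives $x_c\ge\xi-(\ln R_c)/q$. The sum in (9) is then at least $m\xi-(\ln R)/q=md/q$.

Both hypotheses on $U$ are thus contradicted.

(b) If $\Psi=m$, take any task set with equal periods and utilization strictly between $m$ and $U_0$. Otherwise, let $k$ attain the minimum, and put $g=R^{1/(kd)}>1$. Use $m-k$ tasks with $C=T=R$, together with tasks $\tau_0,\dots,\tau_{kd}$ given by
$$T_a=g^a,\qquad C_0=\varepsilon,\qquad C_a=T_{a-1}+2\varepsilon\ \ (a\ge1).$$
The total utilization tends to $\Psi$ as $\varepsilon\to0$.

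At time 0, release $\tau_{kd}$ and the $m-k$ tasks of utilization 1. The latter occupy $m-k$ cores throughout $[0,R]$. Whenever the job of $\tau_a$ starts, for $a\ge1$, release $\tau_{a-1}$ after a further time $\varepsilon$. The new deadline precedes the earliest possible completion of $\tau_a$.

If all deadlines are met, the residence intervals of these $kd+1$ jobs are therefore nested within $[0,R]$. The jobs must all run on the remaining $k$ cores. When $\tau_0$ runs, one of these cores holds more than $d$ of them. ∎

### 6.3 Discussion

Throughout this subsection, memory phases are negligible. By Theorem 9, the best utilization bound of any online scheduler without migration of started jobs lies between $\Psi/5$ and $\Psi$. Moreover, $\Psi\le md/q$. For fixed $d$ and $q\to\infty$, the second condition of Theorem 9(a) shows that the bound is
$$(1+o(1))\,md\,R^{-1/(md)},$$
uniformly in $m$. In this regime, only the total number $md$ of footprints that the chip can hold matters, although the memories are private.

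On one core, offline scheduling gains at most a factor of 2 over Theorem 8(a) when $R=q^d$ for an integer $q\ge3$. Indeed, Lemma 5(b) limits its bound to $1-(1-2/q)^d$, which is at most $2\beta_d(R)$ by concavity.

Finally, $\beta_d(R)\to1$ as $d\to\infty$. Under rate-monotonic priorities, the depth is therefore bounded by a function of $U$ and $R$ whenever $U<\ln2$. Theorem 7(b) shows that this constant cannot be raised for $R>2$.

## 7 Evaluation

Table 1 evaluates the bounds for $R=1000$, the range of the automotive periods [14] used in [18]. The entries are worst-case guarantees for any number of tasks, not experimental results.

**Table 1.** Guaranteed utilization on one core for $R=1000$ and negligible memory phases, rounded down.

| Depth $d$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Priority grid [11] | 0.03 | 0.10 | 0.17 | 0.25 | 0.31 | 0.42 |
| FP, Theorem 8(b) | 0.06 | 0.23 | 0.43 | 0.56 | 0.64 | 0.68 |
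| EDF or harmonic FP, Theorem 8(a) | 0.06 | 0.27 | 0.54 | 0.76 | 0.89 | 0.98 |

By Theorem 3, depth 12 guarantees full utilization under EDF. By Theorem 6, depth 11 does not.

## 8 Conclusions and Future Work

This paper bounds the number of implicit-deadline 3-phase tasks that a local memory must hold under preemption thresholds. On one core under EDF, the worst case is exactly $\lceil\log_2R\rceil+2$ for $R>1$. Under fixed priorities, it can be the whole task set. For lower loads, we obtain closed-form utilization bounds on one and on several cores.

Several questions remain open. For unrestricted single-core online schedulers, the worst-case depth lies between $\lfloor\log_3R\rfloor+1$ and $\lceil\log_2R\rceil+2$. Our multi-core guarantee requires $\omega<1$, and we have not shown that its dependence on $\omega$ is tight. We also do not cover task-priority memory scheduling.
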